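# The Worst-Case Price of Missing Facts in Chain-Rule Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule miners are usually run on incomplete databases. For the SPECTRUM framework, Feldstein, Phillips and Tsamoura show that deleting each fact with probability $p$ changes the utility of a fixed theory, computed from expected counts, by a fraction $O(Lp)$, where $L$ is the maximum rule length. We ask how far this guarantee extends from evaluating a theory to choosing one. We consider chain rules over binary predicates, and fix $p\in(0,1)$, $L\ge3$ and the number of rules. On databases with $m$ facts and unrestricted vocabulary, the best worst-case approximation ratio is $m^{3-\Theta(1/L)}$. The lower bound holds for every learner. The upper bound is attained by sampling cycles, with output rules of length up to $8L$, and rests on a counting version of the Moore bound for arbitrary multigraphs. In contrast, for $L\ge4$, ranking by observed utility has ratio at least $m^{\lfloor L/2\rfloor-1-o(1)}$. Finally, for choosing one rule over $k\ge3$ predicates with $p\le\min\{1/k,1/(16L)\}$, the best ratio is $1+\Theta_L(pk^{L-1})$.

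## 1 Introduction

**Motivation.** Logical rules are often mined in order to predict missing facts, so the miner itself must work with incomplete data. SPECTRUM [1] scores rules by their *utility*, a corrected product of precision and recall, and seeks a small theory of maximum utility. Its user needs the rules chosen on the observed data to have high utility on the complete data.

**Limitations of SOTA.** The noise-robustness theorem of [1, Section 5.3] fixes a theory, deletes facts independently, and compares expected counts. Its authors infer that the whole pipeline is robust. However, the pipeline chooses its theory after the deletions. One missing fact can hide almost all counterexamples to a rule, and among many candidates this is likely to happen to some. We know of no earlier bounds on the resulting loss, either for SPECTRUM or for the best possible learner.

**Contributions.** We compare the expected true utility of a learner's output with that of the best theory of at most $M$ chain rules of length at most $L$.

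1. *Optimal exponent.* For fixed $p$, $M$ and $L\ge3$, on databases with $m$ facts and unrestricted vocabulary, every learner loses a factor $m^{3-O(1/L)}$. A learner allowed rules of length $8L$ loses only $m^{3-\Omega(1/L)}$. For $L\ge4$, SPECTRUM's selection step loses at least $m^{\lfloor L/2\rfloor-1-o(1)}$, even with exact counts (Theorems 5.1 and 5.3).
2. *Paths and cycles.* If a multigraph has at most $\lambda^i$ cycles of each short length $i$, and $\lambda$ is not too small, then two vertices are joined by at most about $\lambda^j$ paths of any fixed length $j$. No assumption on degrees is needed (Theorem 5.2).
3. *Optimal noise tolerance.* With $k\ge3$ predicates, $M=1$ and fixed $L\ge3$, a ratio close to one is achievable for deletion rates up to order $k^{-(L-1)}$, and no further (Theorem 5.4).

**Scope.** All results concern binary predicates and worst-case databases. We make no assumption on pattern frequencies. The lower bounds hold even for learners that know $p$ and have unlimited time. Our learners run in polynomial time for fixed $L$; we do not claim linear time.

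## 2 Related Work

**Learning from incomplete data.** AMIE [2] adjusts rule confidence by a partial completeness assumption. Later work uses information about which parts of the data are complete [3], or models the observation process [4]. Kuželka and Davis [5] prove a consistency result for learning the weights of a Markov logic network when facts are missing completely at random. We instead study approximation ratios for selecting the rules. Turning sampled paths into rules, as our learner does, is the approach of AnyBURL [6] and of [1].

The qualitative sources of our lower bounds are familiar. Maximising over noisy estimates favours overestimated candidates [7], and edges lying in many copies of a pattern make edge sampling unreliable [8].

**Counting cycles.** The Moore bound for irregular graphs [9] forces one short cycle, and supersaturation results [10, 11] force many. These results start from a large average degree, which a graph made of hubs and long paths need not have. Theorem 5.2 starts from a large number of paths between two vertices.

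Its proof borrows two ideas: isolating subpaths that have many disjoint alternatives [12, 13], and passing to a nearly uniform family to which entropy inequalities apply [14]. The new step is a choice of cut points at which nothing is lost. The chains of parallel paths in our hard databases are standard in cycle counting.

## 3 Preliminaries

**Databases and graphs.** A *database* $D$ is a finite set of facts $P(x,y)$ with $x\ne y$. Its *datagraph* has an edge from $x$ to $y$, labelled $P$, for each fact. Paths and cycles repeat no vertex and may traverse edges in either direction. Two facts on the same pair form a cycle of length two. We write $C_j$ for the number of cycles with $j$ edges, and $N_j$ for the number of paths with $j$ edges, each counted once from either end.

**Chain rules.** A *chain rule* $\rho$ of length $j\ge2$ has head $H(X_1,X_j)$ and, for each $i<j$, one body atom $P_i(X_i,X_{i+1})$ or $P_i(X_{i+1},X_i)$. Its atoms are distinct. These are the closed-path rules that SPECTRUM mines on binary data. A cycle with a marked fact $H(x,y)$ determines one chain rule, whose body is read along the rest of the cycle from $x$ to $y$.

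We read the ground patterns of [1] as subgraphs isomorphic to the pattern. Thus distinct variables receive distinct constants. We use the following counts.

| Symbol | Meaning |
|---|---|
| $b(\rho)$ | Number of groundings of the body |
| $d_\rho(f)$ | Number of these running from $x$ to $y$, for $f=H(x,y)\in D$ |
| $c(\rho)=\sum_f d_\rho(f)$ | Number of marked cycles that determine $\rho$ |
| $R(\rho)=\sum_f\ln(1+d_\rho(f))$ | Recall |
| $h_H$ | Number of facts with predicate $H$ |

Note that $R(\rho)\le c(\rho)\le b(\rho)$.

**Noise.** The observed database $\tilde D$ keeps each fact of $D$ independently with probability $q=1-p$. A tilde marks a quantity computed on $\tilde D$.

## 4 Utility Under Noise

In [1], utility is the product of precision, a symmetry factor, recall and $e^{-j}$, divided by a prior. With untyped constants, the prior is $h_H/|D|$.

Precision times the symmetry factor equals $\kappa(\rho)c(\rho)/b(\rho)$. Here $\kappa(\rho)$ is the number of embeddings of the body in the rule pattern, divided by the number of automorphisms of that pattern. It depends only on the rule, and $1\le\kappa(\rho)\le2j$. We divide all utilities by $|D|$, which affects neither rankings nor ratios.

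**Definition 4.1** (after [1]). Let $\Theta_H$ be the set of rules with head predicate $H$ in a theory $\Theta$, and let $\ell_H$ be their mean length. The **utility** of $\Theta$ is
$$
u(\Theta)=\sum_H e^{-\ell_H}\Big(\sum_{\rho\in\Theta_H}\frac{\kappa(\rho)c(\rho)}{b(\rho)}\Big)\frac{R(\Theta_H)}{h_H},
\qquad
R(\Theta_H)=\sum_f\ln\Big(1+\sum_{\rho\in\Theta_H}d_\rho(f)\Big).
$$
Fractions with zero numerator are zero.

For one rule, $u(\rho)=\kappa e^{-j}(c/b)(R/h_H)$. We will also use
$$
\max_{\rho\in\Theta_H}R(\rho)\le R(\Theta_H)\le\sum_{\rho\in\Theta_H}R(\rho).\tag{1}
$$

**Definition 4.2.** Let $\mathrm{OPT}$ be the largest utility on $D$ of a theory with at most $M$ chain rules of length at most $L$. A **learner** is a randomised map from $\tilde D$ to a theory $\hat\Theta$ with at most $M$ chain rules, of any length. Its **ratio** on a class of databases is the least $\Gamma$ such that $\mathbb E\,u(\hat\Theta)\ge\mathrm{OPT}/\Gamma$ for every $D$ in the class. Both utilities are computed on $D$.

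**Example 4.3.** For each $i\in[K]=\{1,\dots,K\}$, take a triangle $P(x_i,v_i)$, $A_i(v_i,y_i)$, $H_i(x_i,y_i)$. It supports the rule
$$
\rho_i:\ P(X_1,X_2)\wedge A_i(X_2,X_3)\to H_i(X_1,X_3).
$$
Add two stars on fresh constants. The centre of the first has $K$ incoming $P$-facts and one outgoing $A_i$-fact for each $i$ except a secret index $g$. The centre of the second has $K$ outgoing $P$-facts and one outgoing $H_i$-fact for every $i$.

Then $\rho_g$ has precision $1$, and every other $\rho_i$ has precision $1/(K+1)$. After deletion, about $pK$ further $A_i$-facts are missing from the first star. Nothing distinguishes their indices from $g$.

## 5 The Price of Missing Facts

**Objective.** Find the smallest ratio that a learner can achieve, in terms of the number of facts or the number of predicates.

**Approach.** A learner can guess the best rule, which works when there are few cycles. It can also settle for a rule that is good on average over cycles, which works when there are many. We build databases that defeat both strategies (Section 5.1) and a learner that follows both at once (Section 5.2).

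### 5.1 Hard Databases

Fix $T\ge1$. Let $Q$ be large and put $s=\lceil Q^{(T+5)/3}\rceil\ge Q^2$.

A *necklace* has hubs $z_0,\dots,z_{2T}$ and $2T$ *stages*. Stage $t$ has $Q$ *branches*
$$
A_{t,i}(z_{t-1},v_{t,i}),\quad B_t(v_{t,i},z_t)\qquad(i\in[Q]).
$$
For $t>T$, the symbols $A_{t,1},\dots,A_{t,Q}$ denote a single predicate. All other symbols denote distinct predicates. Thus the first $T$ stages offer $Q^T$ different bodies, and the last $T$ give each body $Q^T$ groundings. A *layer* is the set of all first facts, or all second facts, of one stage.

For a secret $g\in[Q]^T$, the database $D_g$ has the following vertex-disjoint parts. The names of the constants do not depend on $g$.

1. *Core.* A necklace with only one branch kept in each stage $t>T$, together with $H(z_0,z_{2T})$.
2. *Traps.* For each $(t,i)\in[T]\times[Q]$, a necklace with only branch $i$ kept in stage $t$. Its $A_{t,i}$-fact is its *trigger*. The triggers of the traps $(t,g_t)$ are removed.
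3. *Broken rings.* For each of the $4T$ layers, a necklace with that layer removed, together with $H(z_0,z_{2T})$.
4. *Double stars.* For each predicate $P\ne H$, a fact $P(x,y)$. Each of $x$ and $y$ is joined to fresh leaves by $s$ incoming and $s$ outgoing facts of every predicate other than $H$.

The core supports $Q^T$ rules with head $H$, and the traps supply counterexamples to all but one of them. The last two parts make every other rule poor.

### 5.2 Cycle Sampling

Our learner never computes a utility. Its parameter $\Lambda\ge L$ bounds the length of its output rules.

> **Algorithm 1:** SampleCycles$(\tilde D,M,\Lambda)$
>
> 1. Set $\hat\Theta\leftarrow\emptyset$.
> 2. Repeat $M$ times independently:
>    - Choose $j$ uniformly from $\{2,\dots,\Lambda\}$.
>    - If $\tilde D$ has a cycle of length $j$, choose one uniformly, mark a uniformly random fact on it, and add the resulting rule to $\hat\Theta$.
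> 3. Return $\hat\Theta$.

Deletion cannot create cycles. Hence each marked cycle of $D$ is drawn with at least $q^\Lambda$ times its noiseless probability, and the analysis reduces to a question about the true datagraph.

### 5.3 Theoretical Properties

All proofs are in the appendices. Unless stated otherwise, implicit constants depend on $L$, $M$ and $p$.

**Optimality.** The best exponent tends to $3$ as $L$ grows, and its distance from $3$ has order $1/L$.

**Theorem 5.1.** *Fix $L\ge3$, $M\ge1$ and $p\in(0,1)$, and let $T=\lfloor(L-1)/4\rfloor$. On databases with at most $m$ facts:*

1. *every learner has ratio $\Omega\big(m^{\max\{1,\;3-33/(T+11)\}}\big)$;*
2. *Algorithm 1 with $\Lambda=8L$ has ratio at most $m^{3-9/(2L+3)+o(1)}$;*
3. *Algorithm 1 with $\Lambda=L$ has ratio $O(m^4\log m)$.*

**Paths and cycles.** Part 2 needs a length at which cycles are numerous compared with paths. The following theorem supplies one.

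**Theorem 5.2.** *Fix integers $w,j\ge1$ and $\varepsilon>0$, and let $m$ be sufficiently large. Suppose that a loopless multigraph with at most $m$ edges satisfies $C_i\le\lambda^i$ for $2\le i\le4w$, where $\lambda\ge m^{2/w}$. Then any two vertices are joined by at most $m^\varepsilon\lambda^j$ paths of length $j$.*

The length $j$ may be much larger than $w$. Cutting paths at fixed positions would cost a factor $m$ per cut, and the theorem removes this cost. The condition on $\lambda$ is necessary up to the constant in its exponent: $\lfloor m/(2w+1)\rfloor$ parallel paths of length $2w+1$ have no cycle of length at most $4w$.

**Ranking by observed utility.** SPECTRUM discards rules whose corrected precision does not exceed their prior, and keeps the $M$ remaining rules of highest individual utility. The exponent of this procedure is unbounded in $L$.

**Theorem 5.3.** *Fix $L\ge4$, $M\ge1$ and $p\in(0,1)$. On databases with at most $m$ facts, returning the $M$ chain rules of length at most $L$ with the highest $\tilde u$ has ratio at least $m^{\lfloor L/2\rfloor-1-o(1)}$, with or without the filter above.*

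**Fixed vocabulary.** The databases of Section 5.1 use a growing vocabulary, whereas the running-time analysis of [1] fixes it. In that regime, the loss is governed by the number of possible bodies.

**Theorem 5.4.** *Let $L\ge3$, $k\ge3$, $M=1$ and $p\in(0,1)$. Let $\Gamma_k$ be the infimum of the ratios of all learners on databases of any size over $k$ predicates. With $K=(k-1)^{L-1}$,*
$$
\Gamma_k\ge\max\{pK,\ 1+p(K-1)/2\}.
$$
*If $p\le1/(16L)$, then*
$$
\Gamma_k\le1+O_L\big(pk^{L-1}(1+\log_{1/p}k)\big).
$$
*If also $p\le1/k$, then $\Gamma_k=1+\Theta_L(pk^{L-1})$. These constants depend only on $L$.*

For example, with $237$ predicates, $L=3$ and one per cent of facts missing, every learner loses a factor above $550$ on some database.

**Remark 5.5.** The bounded exponent in Theorem 5.1 relies on the freedom to choose the head. If $L\ge5$ and both the learner and the optimum must use a prescribed head predicate, every learner has ratio $\Omega(m^{T/2})$.

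## 6 Discussion

These results are compatible with the calculation in [1] for a fixed theory and expected counts. They show that it cannot be extended to a comparable worst-case guarantee for selection, whatever mining algorithm is used. Such a guarantee needs an assumption on the complete data, such as a limit on the share of a body's groundings that use one fact.

We do not determine the exact exponent for a given $L$. For learners restricted to length $L$, Theorem 5.1 places the exponent between $3-O(1/L)$ and $4$, and closing this gap remains open.

## Appendix A: Proofs of the Lower Bounds

### A.1 Guessing the Secret

**Lemma A.1.** *Let $f_{t,i}$, for $(t,i)\in[T]\times[Q]$, be distinct facts of a database. Form $D_g$ by removing $f_{1,g_1},\dots,f_{T,g_T}$. If $g$ is uniform in $[Q]^T$, then any list of $M$ guesses computed from $\tilde D_g$ contains $g$ with probability at most $M\beta_Q^T$, where*
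$$
\beta_Q=\frac{1-q^Q}{pQ}\le\min\Big\{\frac1{pQ},\ \frac1{1+p(Q-1)/2}\Big\}.
$$

*Proof.* Let $S_t=\{i:f_{t,i}\notin\tilde D_g\}$. The secrets consistent with the observation form the set $\prod_tS_t$. All $D_g$ have the same size, so these secrets have equal likelihood. The conditional success probability is therefore at most $M/\prod_t|S_t|$.

The sizes $|S_t|$ are independent and distributed as $1+\mathrm{Bin}(Q-1,p)$. Hence
$$
\mathbb E\,\frac1{|S_t|}=\int_0^1(q+px)^{Q-1}\,dx=\beta_Q .
$$
The bound $\beta_Q\le1/(pQ)$ is immediate. For the other, convexity gives $q^i\le1-(i/Q)(1-q^Q)$. Averaging over $0\le i<Q$ yields $\beta_Q\le1-p\beta_Q(Q-1)/2$. ∎

### A.2 Proof of Theorem 5.1(1) and Remark 5.5

*The linear bound.* Example 4.3 has at most $7K$ facts, and its only cycles are the $K$ triangles. Rules with $c=0$ add nothing to the precision sum or the recall, and the length factor is at most one. It therefore suffices to consider the three rules of each triangle, all of which have $c=1$.

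- The rule with head $H_i$, for $i\ne g$, has $b>K$ because of the first star.
- The rule with head $A_i$ has $b>K$ because of the second star.
- The rule with head $P$ has $R/h_P\le1/K$.

By (1), a theory of at most $M$ rules has utility $O(1/K)$ unless it contains $\rho_g$, and $O(1)$ if it does. By Lemma A.1, every learner has expected utility $O(1/K)$ for some $g$. Since $u(\rho_g)=\Omega(1)$, its ratio is $\Omega(m)$.

*The main bound.* Let $T\ge1$ and take $D_g$ from Section 5.1. There are $\Theta(Q)$ predicates, so
$$
|D_g|=\Theta(Q^2s)=\Theta\big(Q^{(T+11)/3}\big).
$$
We have $h_H=4T+1$, and every other predicate has at least $Qs$ facts. Every cycle is either a $4$-cycle inside a stage or a cycle of length $4T+1\le L$ through the $H$-fact of the core. The rules with $c>0$ thus fall into three classes.

*(a) Head $H$.* For each $\gamma\in[Q]^T$ there is one rule $\rho_\gamma$, using $A_{t,\gamma_t}$ in stage $t\le T$. It has $c=1$. If $\gamma_t\ne g_t$ for some $t$, then the trap $(t,\gamma_t)$ gives $b(\rho_\gamma)\ge Q^T$.

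The body of $\rho_g$ has no grounding outside the core. A trap $(t,i)$ has no $A_{t,g_t}$-fact, a broken ring lacks the predicates of one layer, and a double star has no path of length four. Hence $b(\rho_g)=1$, and $\mathrm{OPT}\ge u(\rho_g)=\Omega(1)$.

*(b) Length $4T+1$, another head.* The predicates determine the marked cycle, so $c=1$. Consider the broken ring that lacks the head's layer. The body can be grounded around this ring with a free choice of branch in each stage $t>T$. If such a stage is the broken one, the choice is among its $Q$ remaining half-branches. Thus $b\ge Q^T$.

*(c) Length four.* There are $O(Q)$ necklaces, each with $O(Q^2)$ four-cycles, so $c=O(Q^3)$. The body has three atoms, none with predicate $H$. The double star of its middle predicate gives $b\ge s^2$.

Now take a theory of at most $M$ rules. By (1) and $R\le c$, each head other than $H$ contributes
$$
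O\Big(Q^{-T}+\frac{Q^3}{s^2}\Big)\cdot O\Big(\frac{Q^3}{Qs}\Big)=O(Q^{-T}),
$$
because $s\ge Q^2$ and $s^3\ge Q^{T+5}$. The head $H$ contributes $O(Q^{-T})$ if $\rho_g$ is absent and $O(1)$ otherwise.

Apply Lemma A.1 to the triggers. Every learner has expected utility $O(Q^{-T})$ for some $g$. Taking the largest $Q$ with $|D_g|\le m$ gives ratio
$$
\Omega(Q^T)=\Omega\big(m^{3T/(T+11)}\big)=\Omega\big(m^{3-33/(T+11)}\big).
$$

For Remark 5.5, keep only the core and the traps. They have $O(Q^2)$ facts and only class (a) is allowed, so the ratio is $\Omega(Q^T)=\Omega(m^{T/2})$. ∎

### A.3 Proof of Theorem 5.3

Let $r=\lfloor L/2\rfloor-1$, let $Q$ be large, and put $n=\lceil\ln^2Q\rceil$ and $s=n^4Q$. For each $i\in[n]$, create two components:

- a directed path labelled $P_i,A_1,B_1,\dots,A_r,B_r$, closed into a cycle by an $H$-fact from its first vertex to its last;
- a trap, consisting of one $P_i$-fact followed by $r$ stages, where stage $t$ has $Q$ branches labelled $A_t,B_t$.

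Add $s$ isolated facts of every predicate other than $H$. The database has $Q^{1+o(1)}$ facts.

The only rules with head $H$ and $c>0$ are the rules $\rho_i$ of the $n$ long cycles. The traps give $b(\rho_i)\ge Q^r$, so any theory made of at most $M$ of them has utility $O(Q^{-r})$. On the other hand, the rule
$$
A_1(X_2,X_1)\wedge A_1(X_2,X_3)\wedge B_1(X_3,X_4)\to B_1(X_1,X_4)
$$
has $c=b$ and $R\ge nQ\ln2$, and $h_{B_1}=O(s)$. Thus $\mathrm{OPT}=\Omega(n^{-3})$.

Independently for each $i$, with probability $pq^{2r+2}$, the long cycle survives and the trap's $P_i$-fact is deleted. In that case $\rho_i$ has observed precision one, passes the filter, and has $\tilde u(\rho_i)=\Omega(1/n)$. By Chernoff's inequality, with probability $1-e^{-\Omega(n)}$ this happens for at least $M$ indices, and every predicate other than $H$ keeps at least $qs/2$ facts.

Only $O(nQ)$ facts lie on cycles, each on at most $Q$ of them. On the event above, every rule with a head other than $H$ therefore has $\tilde u=O(nQ\ln Q/s)=o(1/n)$. All $M$ selected rules are then among the $\rho_i$.

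The expected utility is at most $O(Q^{-r})+e^{-\Omega(n)}\mathrm{OPT}$, so the ratio is at least $Q^{r-o(1)}=m^{r-o(1)}$. ∎

### A.4 Proof of the Lower Bound in Theorem 5.4

Reserve one predicate $H$. For each of the $K$ words $v$ of length $L-1$ over the other predicates, create two components:

- a directed path labelled $v$, closed by an $H$-fact from its first vertex to its last;
- a directed path labelled $v_1\cdots v_{L-2}$, whose last vertex has $s$ outgoing $v_{L-1}$-facts to fresh leaves.

For a secret word $g$, remove the first fact of its second component.

Let $\rho_v$ be the rule with body $v$ and head $H$. Then $b(\rho_g)=1$, so $u(\rho_g)\ge e^{-L}\ln2/K$. For $v\ne g$ we have $c(\rho_v)=1$ and $b(\rho_v)=s+1$. Every other rule with $c>0$ has $R\le KL$ and a head predicate with at least $s$ facts.

As $s\to\infty$, the utilities of all rules except $\rho_g$ tend to zero uniformly. Lemma A.1 with $T=M=1$ and $Q=K$ gives $\Gamma_k\ge1/\beta_K$, which implies both bounds. ∎

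## Appendix B: Proof of Theorem 5.2

*Intuition.* We cut a random path into short windows. A cycle formed by two routes through a window counts the choices inside it twice, but the choices of its endpoints only once. We place the cuts so that each cut is counted by both adjacent windows.

Subdivide every edge, discard isolated vertices, and put $W=2w$, $J=2j$ and $m^\alpha=\sqrt\lambda$. It suffices to prove the following for every fixed $J\ge1$.

> $(*)$ Suppose that a simple graph with at most $3m$ vertices has at most $m^{\alpha i}$ cycles of each length $i\le4W$, where $\alpha W\ge2$. Then two vertices are joined by at most $m^{\alpha J+o(1)}$ paths of length $J$, uniformly in the graph and in $\alpha$.

Let $J\ge2$ be the least length for which $(*)$ fails. For some $\varepsilon>0$ there is a sequence of graphs with $m\to\infty$, each having two vertices joined by more than $m^{\alpha J+\varepsilon}$ such paths. There are at most $(3m)^J$ paths, so $\alpha$ is bounded. Pass to a subsequence on which it converges, and write $\alpha$ for the limit.

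### B.1 A Limiting Entropy

Colour the two end vertices $0$ and $J$, and colour the others at random from $\{1,\dots,J-1\}$. For some colouring, at least a fraction $J^{-J}$ of the paths visit the colours in order. Let $X=(X_0,\dots,X_J)$ be uniform on these paths. They are exactly the walks that visit the colours in order, so $X$ is a Markov chain.

For a path $x$ and $S\subseteq[0,J]$, put $\iota_S(x)=-\log_m\Pr[X_S=x_S]\in[0,2J]$. Group the paths by the values of all $\iota_S$, rounded to multiples of $1/\ln m$. There are $m^{o(1)}$ groups, so some group $\mathcal P$ has probability $m^{-o(1)}$. Along a further subsequence there are numbers $\varphi(S)$ with
$$
\iota_S(x)=\varphi(S)+o(1)\qquad\text{uniformly for }x\in\mathcal P .
$$
Let $\mathcal P_S$ be the projection of $\mathcal P$ to $S$. Summing probabilities gives two counting facts:

- $|\mathcal P_S|=m^{\varphi(S)+o(1)}$;
- for $S\subseteq S'$, an element of $\mathcal P_S$ has at most $m^{\varphi(S')-\varphi(S)+o(1)}$ extensions in $\mathcal P_{S'}$.

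The function $\varphi$ is monotone. An element of $\mathcal P_{A\cup B}$ is determined by its restrictions to $A$ and $B$, so the counting facts give
$$
\varphi(A\cup B)\le\varphi(A)+\varphi(B)-\varphi(A\cap B).
$$
Every conditional independence in $X$ is a pointwise linear identity among the $\iota_S$, so it passes to $\varphi$. Consequently, $\varphi(A\mid B)=\varphi(A\cup B)-\varphi(B)$ obeys the chain rule, does not increase under further conditioning, and has the Markov property. Moreover,
$$
\varphi(\{0,J\})=0,\qquad\varphi(\{i\})\le1,\qquad\varphi([0,J])\ge\alpha J+\varepsilon.\tag{2}
$$
In this appendix $a$ and $b$ denote positions, and we omit set braces. Put $\theta(a,b)=\varphi([a,b]\mid a,b)$. Given $X_a$ and $X_b$, the segment between them is uniform on a set of paths of length $b-a$. By the minimality of $J$,
$$
\theta(a,b)\le\alpha(b-a)\qquad\text{whenever }b-a<J.\tag{3}
$$

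### B.2 Free Intervals

A position $i\in[a,b]$ is *pinned* in $[a,b]$ if $\varphi(i\mid a,b)=0$. Both ends are pinned. An interval is *free* if it has length at least two and no interior position is pinned in it. The *blocks* of an interval are its subintervals of length at least two between consecutive pinned positions.

**Lemma B.1.**

1. *A position pinned in an interval is pinned in every subinterval containing it.*
2. *Every block of $[a,b]$ is free, and $\theta(a,b)$ is the sum of $\theta$ over these blocks.*
3. *If $[a,b]$ is free and $b-a\le2W$, then $2\theta(a,b)+\varphi(a,b)\le2\alpha(b-a)$.*

*Proof.* For $i\in[a',b']\subseteq[a,b]$, the Markov property gives
$$
\varphi(i\mid a',b')=\varphi(i\mid a',b',a,b)\le\varphi(i\mid a,b).
$$
This proves part 1. Equality holds if $a'$ and $b'$ are pinned in $[a,b]$, so blocks are free. Conditioning on all pinned positions leaves $\theta(a,b)$ unchanged and makes the blocks independent. This proves part 2.

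For part 3, write $\theta=\theta(a,b)$. The set $\mathcal P_{[a,b]}$ has $m^{\varphi(a,b)+\theta+o(1)}$ segments, with $m^{\varphi(a,b)+o(1)}$ different pairs of ends. By Cauchy–Schwarz, at least $m^{\varphi(a,b)+2\theta-o(1)}$ ordered pairs of segments have the same ends.

By the second counting fact, at most $m^{\varphi(a,b)+2\theta-\varphi(i\mid a,b)+o(1)}$ of these pairs also agree at a given interior position $i$. This is a vanishing fraction, because the interval is free. Different positions have different colours, so every pair agreeing at no interior position forms a cycle of length $2(b-a)\le4W$. Each cycle arises at most twice, and the assumed bound on cycles gives the claim. ∎

### B.3 Choosing the Cuts

If $J\le2W$, parts 2 and 3 of Lemma B.1 give $\varphi([0,J])=\theta(0,J)\le\alpha J$, contradicting (2). So $J>2W$.

Every interval $[a,b]$ of length $W$ contains a free interval. Otherwise $\theta(a,b)=0$, and (3) gives
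$$
\varphi([0,J])=\varphi(a,b)+\theta(0,a)+\theta(b,J)\le2+\alpha(J-W)\le\alpha J,
$$
again contradicting (2).

Set $e_0=0$. While $e_{i-1}+W\le J$, choose a free interval $[s_i,e_i]\subseteq[e_{i-1},e_{i-1}+W]$. This produces $r\ge1$ intervals, with $J<e_r+W$.

Set $b_0=0$ and $b_r=J$. For $i=1,\dots,r-1$ in turn, let $b_i$ be the right end of the last block of $[b_{i-1},s_{i+1}]$. Inductively, this interval contains $[s_i,e_i]$, so $e_i-1$ is not pinned in it. Hence $b_i$ exists and
$$
e_i\le b_i\le s_{i+1}.
$$
Each window $I_i=[b_{i-1},b_i]$, for $1\le i\le r$, therefore contains $[s_i,e_i]$. Its length is at most $e_i+W-e_{i-1}\le2W$.

Let $a_i$ be the left end of the first block of $I_i$. The position $s_i+1$ is not pinned in $I_i$, so $b_{i-1}\le a_i\le s_i$. For $i<r$, the window contains a free interval ending at $b_i$, so its last block ends at $b_i$.

Put $\eta_0=0$ and $\eta_i=\varphi(b_i\mid b_{i-1})$, noting that $\eta_r=0$. We claim that
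$$
\varphi(a_i)\ge\eta_{i-1}+\varphi(a_i\mid b_{i-1}).\tag{4}
$$
This is immediate for $i=1$. For $i\ge2$, the position $b_{i-1}$ is pinned in $[b_{i-2},s_i]$ by its definition, and hence in $[b_{i-2},a_i]$. Therefore
$$
\varphi(a_i)\ge\varphi(a_i\mid b_{i-2})=\varphi(b_{i-1},a_i\mid b_{i-2})=\eta_{i-1}+\varphi(a_i\mid b_{i-1}),
$$
which proves (4).

For $i<r$, both $a_i$ and $b_i$ are ends of blocks of $I_i$, and (4) gives
$$
\varphi(a_i,b_i)\ge\eta_{i-1}+\varphi(a_i\mid b_{i-1})+\varphi(b_i\mid a_i)\ge\eta_{i-1}+\eta_i .
$$
For $i=r$, it gives $\varphi(a_r)\ge\eta_{r-1}+\eta_r$. In either case, subadditivity shows that the sum of $\varphi(a,b)$ over the blocks $[a,b]$ of $I_i$ is at least $\eta_{i-1}+\eta_i$. Summing Lemma B.1(3) over these blocks yields
$$
2\theta(b_{i-1},b_i)+\eta_{i-1}+\eta_i\le2\alpha(b_i-b_{i-1}).
$$
Finally, sum over $i$ and use $\eta_0=\eta_r=0$. By the chain rule and the Markov property,
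$$
\varphi([0,J])=\sum_{i=1}^r\big(\theta(b_{i-1},b_i)+\eta_i\big)\le\alpha J .
$$
This contradicts (2), and proves $(*)$ and Theorem 5.2. ∎

## Appendix C: Proofs of the Upper Bounds

We may assume throughout that $\mathrm{OPT}>0$.

### C.1 Proof of Theorem 5.1(2) and (3)

Since $c\le b$ and $d_\rho(f)\le m^L$ for rules of length at most $L$, we have $\mathrm{OPT}=O(\log m)$.

**Lemma C.1.** *For fixed $\Lambda\ge L$, the output of Algorithm 1 satisfies:*

1. *$\mathbb E\,u(\hat\Theta)=\Omega(\mathrm{OPT}/K^2)$, where $K=\max_{j\le L}C_j$;*
2. *$\mathbb E\,u(\hat\Theta)=\Omega\big(C_j/(mN_{j-1})\big)$ for every $j\le\Lambda$ with $C_j>0$.*

*Proof.* Without its length factors, utility is monotone in the theory. Hence $u(\hat\Theta)\ge e^{-\Lambda}u(\Theta)$ for every $\Theta\subseteq\hat\Theta$.

*Part 1.* In an optimal theory, take the head with the largest contribution. Among its rules, let $\rho$ maximise $\kappa c/b$ and let $\rho'$ maximise $R$. By (1),
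$$
\mathrm{OPT}\le M^3e^L\,u(\{\rho,\rho'\}).
$$
Fix a marked cycle for each of the two rules. Both cycles survive with probability at least $q^{2L}$. Given any $\tilde D$ containing them, a draw selects a specified one with probability at least $1/(\Lambda LK)$. If $M\ge2$, we use the first two draws. If $M=1$, then $\rho=\rho'$ and one draw suffices.

*Part 2.* The first draw selects each marked $j$-cycle of $D$ with probability at least $q^j/(\Lambda jC_j)$. A rule $\rho$ arises from $c(\rho)$ marked cycles, and $R(\rho)\ge\ln2$ when $c(\rho)>0$. Writing $h(\rho)$ for the number of facts of its head predicate,
$$
\mathbb E\,u(\hat\Theta)=\Omega\Big(\frac1{C_j}\sum_\rho\frac{c(\rho)^2}{b(\rho)h(\rho)}\Big),
$$
where the sum runs over rules of length $j$ with $c>0$.

We have $\sum_\rho c(\rho)=jC_j$. A rule is a pair consisting of a body and a head predicate, so $\sum_\rho b(\rho)h(\rho)\le N_{j-1}m$. By Cauchy–Schwarz, the displayed sum is at least $(jC_j)^2/(mN_{j-1})$. ∎

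*Proof of Theorem 5.1(2).* Put $\delta=3/(2L+3)$, so that $2L\delta=3-3\delta\ge2$. Let
$$
\lambda=\max_{2\le i\le8L}C_i^{1/i}\le m .
$$
If $\lambda\le m^\delta$, then $K\le m^{L\delta}$, and Lemma C.1(1) gives ratio $O(m^{3-3\delta})$.

Otherwise $\lambda^{2L}\ge m^2$, so Theorem 5.2 applies with $w=2L$. Choose $j\le8L$ with $C_j=\lambda^j$. If $j\ge3$, a path of length $j-1$ is determined by its oriented first and last edges and a path of length $j-3$ between them. Thus
$$
N_{j-1}\le m^{2+o(1)}\lambda^{j-3}.
$$
This also holds for $j=2$, since $N_1\le2m\le2m^2/\lambda$. Lemma C.1(2) now gives
$$
\mathbb E\,u(\hat\Theta)\ge\lambda^3m^{-3-o(1)}\ge m^{3\delta-3-o(1)}.
$$
As $\mathrm{OPT}=O(\log m)$, the ratio is at most $m^{3-3\delta+o(1)}$ in both cases. ∎

*Proof of Theorem 5.1(3).* Let $j\le L$ be the length of a shortest cycle of $D$. Two vertices are joined by at most one path of any length below $j/2$. A path of length $j-1$ is therefore determined by its oriented first, middle and last edges, so $N_{j-1}\le(2m)^3$. Lemma C.1(2) gives $\mathbb E\,u(\hat\Theta)=\Omega(m^{-4})$. ∎

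### C.2 Proof of the Upper Bound in Theorem 5.4

Consider only rules of length at most $L$. Let $B=\sum_{i=1}^{L-1}(2k)^i=O_L(k^{L-1})$ be the number of their bodies, and let $\rho^*$ be an optimal rule.

For any positive quantity $Z$ among $b$, $c$, $R$ and $h$, define its *loss* as $\Delta_Z=1-\tilde Z/Z\in[0,1]$. Then $\mathbb E\,\Delta_Z\le Lp$. For the three counts, this holds because each counted object has at most $L$ facts. For recall it follows, as in [1], from $\ln(1+\tilde d)\ge(\tilde d/d)\ln(1+d)$, where $\tilde d=0$ if the head fact is deleted.

Deletion increases none of these quantities. Hence, for $\rho^*$ and for every rule $\rho$ with $\tilde u(\rho)>0$,
$$
\tilde u(\rho^*)\ge\big(1-\Delta_{c(\rho^*)}-\Delta_{R(\rho^*)}\big)\mathrm{OPT},
\qquad
u(\rho)\ge\big(1-\Delta_{b(\rho)}\big)\big(1-\Delta_{h(\rho)}\big)\tilde u(\rho).\tag{5}
$$

*Case $LpB\le1/8$.* Output a rule $\hat\rho$ maximising $\tilde u$. Let $\Sigma$ be the sum of $\Delta_{c(\rho^*)}$, $\Delta_{R(\rho^*)}$ and the losses of all bodies and predicates occurring in $D$. By (5), $u(\hat\rho)\ge(1-\Sigma)\mathrm{OPT}$. Since $\mathbb E\,\Sigma\le Lp(2+B+k)\le3LpB$, the ratio is at most $1/(1-3LpB)\le1+5LpB$.

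*Case $LpB>1/8$.* For each body, keep a rule with the largest $\tilde u$. List the best $n=\lfloor16LpB\rfloor+1\le24LpB$ of these, or all of them if there are fewer. Output a uniformly random entry.

Call a body *inflated* if its loss exceeds $1/2$, and put $\tau=4(1+\log_{1/p}k)$. Consider four events:

1. $\tilde u(\rho^*)\ge\mathrm{OPT}/2$;
2. the body of $\rho^*$ is not inflated;
3. fewer than $n$ bodies are inflated;
4. every predicate with $\tilde h\ge1$ has $\tilde h\ge h/\tau$.

By Markov's inequality and $p\le1/(16L)$, the first three fail with probabilities at most $1/4$, $1/8$ and $1/8$. A predicate violating the fourth has $h>\tau$ and loses more than half of its facts. This has probability at most
$$
2^hp^{h/2}\le p^{h/4}\le p^{\tau/4}=p/k .
$$
So all four events hold with probability at least $1/2-p>1/3$.

When they hold, the list contains a rule with a non-inflated body and $\tilde u\ge\mathrm{OPT}/2$. Either the body of $\rho^*$ is listed, or all $n$ entries score at least $\tilde u(\rho^*)$ and one of them is not inflated. By (5), this rule has true utility at least $\mathrm{OPT}/(4\tau)$. The ratio is therefore at most
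$$
12\tau n=O_L\big(pk^{L-1}(1+\log_{1/p}k)\big).
$$
For $p\le1/k$ we have $\log_{1/p}k\le1$, and Appendix A.4 gives the matching lower bound. ∎
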